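\documentclass[11pt, leqno]{article}

\usepackage{amsmath, amsthm, amssymb, fullpage, cite}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\huge The Critical Load of Max-Weight Scheduling in Large Networks with Heavy-Tailed or Long-Range Dependent Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether Max-Weight scheduling keeps a typical queue bounded as a single-hop network grows, when the traffic is bursty. The networks have interference graphs whose balls of radius $n$ contain $O(g^n)$ flows. Each flow is either IID with tail $O(x^{-1-\beta})$, or stationary with Hurst parameter at most $1-\beta/2$. For the Max-Weight-$\alpha$ policy with a common parameter $\alpha$, we show that the critical traffic intensity of this class of networks is exactly $\min\{1,g^{1-\alpha/\beta}\}$. Below it, the queue of a typical flow is bounded in probability, uniformly in the number $F$ of flows. Above it, there are networks of flexible servers in which nearly all flows are Bernoulli and, with probability tending to one, every Bernoulli flow has a queue polynomial in $F$. We determine the worst-case exponent of this growth. In particular, under infinite variance or long-range dependence, ordinary Max-Weight can fail at arbitrarily light load in networks of bounded degree, while in grids it keeps a typical queue bounded at every load below one. For infinite-variance IID traffic and load close to one, polynomial growth occurs even with pairwise conflicts of bounded degree. Our upper bounds follow from a sample-path inequality that holds for arbitrary arrivals.
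\end{abstract}


\section{Introduction}

\par We study Max-Weight scheduling in large single-hop networks with bursty traffic. The best known property of this policy is throughput optimality: it stabilizes a finite network whenever some policy does, and for IID arrivals this requires only finite means \cite{TE92,S04}. In a large network, stability is useful only if the queues also stay moderate as flows are added. Guarantees of this kind are available for IID traffic with finite variance, and for some Markov-modulated models \cite{LJM09,N08}. For instance, if degrees, variances, and $1/(1-\rho)$ are bounded, where $\rho$ is the traffic intensity, then Theorem 3 of Markakis, Modiano, and Tsitsiklis \cite{MMT11} bounds the mean backlog per flow by a constant.

\par Measured traffic is often far burstier than these results allow \cite{LTWW94}. It was shown in \cite{MMT11} that, under Max-Weight, a flow with infinite variance passes infinite expected delay to the flows that conflict with it, and sometimes to others. The same paper showed that the Max-Weight-$\alpha$ policy is a remedy when its parameters are matched to the tails, and left the case of correlated traffic open. Later work gave tail asymptotics for two queues \cite{JMMT12}, the delay stability threshold of a three-queue system \cite{MMT12}, and a necessary and sufficient condition for robust delay stability in any given network \cite{ST21}. All of these results hold the network fixed, so that the damage is confined to rare episodes. In a large network, however, such an episode is almost always under way somewhere. If the network absorbs it locally, then most flows never notice. If it spreads, then long delays become the normal state of every flow.

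\par This paper locates the boundary between these two behaviors. Let $g$ be the exponential growth rate of the interference graph, and let $\beta$ measure the burstiness of the traffic; $\beta<1$ allows infinite variance or long-range dependence. Our \textbf{main contributions} are the following: i) for arbitrary arrival sequences, we prove an inequality that compares the queues under Max-Weight-$\alpha$, with a common $\alpha$, to the queues that the flows would have in isolation; ii) we deduce that a typical queue is bounded in probability, uniformly in the size of the network, whenever
\begin{equation}
\rho<\rho_c=\min\{1,\,g^{1-\alpha/\beta}\}; \nonumber
\end{equation}
iii) for every $\rho\in(\rho_c,1)$ we construct networks in which this fails, and we find the exact worst-case exponent with which queues grow; iv) for $\alpha=1$, $\beta<1$, and $\rho$ close to one, we obtain polynomial growth in the classical model of pairwise conflicts, with bounded degree. To our knowledge, these are the first results showing that heavy tails or long-range dependence reduce the load that Max-Weight can sustain in the large-network limit.

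\par Three other lines of work are related. Shneer and Stolyar \cite{SS18} use size-independent moment bounds to prove the stability of certain infinite networks, under stronger moment assumptions than ours. In the Poisson hail model, stability of an infinite system depends on a power-law condition \cite{FKM14}; there, a job occupies a random region prescribed by the input, whereas here the scheduler itself spreads the burst. Max-Weight can also be unstable in finite multi-hop networks \cite{BDW21}, for reasons unrelated to heavy tails.

\par Section 2 describes the model, and Section 3 explains the results informally. Section 4 contains the upper bounds, and Section 5 the lower bounds and their consequences. Section 6 lists open questions. The longer proofs are in the appendices.


\bigskip\section{Model and Problem Formulation}

\par We use the slotted single-hop model of \cite{MMT11}. There are $F$ traffic flows, each with its own queue. The set of \textbf{feasible schedules} is $\cS\subset\{0,1\}^F$, and we identify a schedule with the set of flows that it serves. We assume that $\cS$ contains all singletons and is closed under taking subsets. The \textbf{covering number} $k^*$ is the least number of feasible schedules that cover all flows. Note that $(1/k^*)\mathbf{1}\in\conv\cS$, where $\mathbf{1}$ is the vector of ones.

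\par Queue $f$ holds $Q_f(t)$ packets at the start of slot $t$, and receives $A_f(t)$ packets at its end. For $\alpha>0$, the \textbf{Max-Weight-$\alpha$} policy selects
\begin{equation}
S(t)\in\arg\max_{s\in\cS}\ \sum_{f=1}^F Q_f^{\alpha}(t)\,s_f. \nonumber
\end{equation}
Ordinary Max-Weight is the case $\alpha=1$. Ties may be broken using the past and independent randomization. We delete empty queues from $S(t)$, which does not change its weight, so that
\begin{equation}
Q(t+1)=Q(t)-S(t)+A(t),\qquad Q(0)=0. \nonumber
\end{equation}
If the flows have rates $\lambda_f=E[A_f(t)]$, the \textbf{traffic intensity} is the least $\rho$ with $\lambda\in\rho\cdot\conv\cS$. When the flows are independent and IID, the intensity is below one, and ties are broken uniformly at random, $Q(t)$ converges in distribution; see \cite{S04} and Lemma 2 of \cite{MMT11}. Statements about steady state refer to this setting.

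\medskip\par\textbf{Definition 1: (Interference Graph)} A graph $G$ on the set of flows is an interference graph if the union of two disjoint feasible schedules is feasible whenever no edge of $G$ joins them. We write $d(f,f')$ for the distance in $G$.

\medskip\par If $\cS$ consists of the independent sets of a conflict graph, that graph qualifies. If flows share servers, we may join two flows when some server can serve both. The complete graph always qualifies. Independent sets of $G$ are feasible, so $k^*$ is at most one plus the maximum degree of $G$.

\medskip\par\textbf{Definition 2: (Traffic Index)} A flow $f$ has index $\beta>0$, with constant $M$, if it is of one of the following types.
\par Type I: the arrivals are IID, and $P(A_f(0)>x)\leq Mx^{-1-\beta}$ for all $x>0$.
\par Type II: $\beta<1$, the arrivals are stationary, and $\operatorname{Var}\big(\sum_{t<n}A_f(t)\big)\leq Mn^{2-\beta}$ for all $n$.

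\medskip\par Type I with $\beta\leq1$ includes flows with infinite variance. Type II includes long-range dependent flows with Hurst parameter $1-\beta/2$. Different flows need not be independent.

\medskip\par\textbf{Definition 3: (Families of Networks)} Let $g>1$, $\rho\in(0,1)$, and $\beta>0$. A $(g,\rho,\beta)$-family is a collection of networks with traffic, for which there are common constants $C_0$ and $M$ such that: i) each network has an interference graph in which every ball of radius $n$ contains at most $C_0g^n$ flows; ii) the traffic intensity is at most $\rho$; iii) every flow has index $\beta$, with constant $M$.

\medskip\par\textbf{Definition 4: (Scalability)} The typical queue length over a horizon $T$ is $\hat Q_T=Q_f(t)$, where $f\in\{1,\ldots,F\}$ and $t\in\{0,\ldots,T-1\}$ are drawn uniformly and independently of everything else. A policy is scalable on a family if the random variables $\hat Q_T$, over all $T$ and all networks of the family, are tight.

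\medskip\par We use tightness because expected queue lengths can be infinite under every policy. To state quantitative bounds, we write $\|\hat Q\|_\gamma=\sup_T\,(E[\hat Q_T^\gamma])^{1/\gamma}$. By Fatou's lemma, a bound on this quantity also applies in steady state. Finally, we set
\begin{equation}
\rho_c=\min\{1,\,g^{1-\alpha/\beta}\},\qquad \kappa=\frac1\beta-\frac1\alpha-\frac{\log(1/\rho)}{\alpha\log g}. \nonumber
\end{equation}
For $\rho<1$, the sign of $\kappa$ is that of $\rho-\rho_c$.


\bigskip\section{Overview of Main Results}

\par The arguments of this section are informal, and are meant to explain the formulas for $\rho_c$ and $\kappa$.

\par Consider first two groups of $n$ flows, where either group can be served in its entirety, but not together with the other. Suppose that one flow receives a file of size $b$. Ordinary Max-Weight then starves the other group until each of its queues is of order $b/n$, and keeps them at that order while the file drains. A flow of index $\beta$ can have a backlog above $b$ for a fraction $b^{-\beta}$ of the time. Among $n$ such flows, the largest backlog is normally of order $n^{1/\beta}$. So, we expect a typical queue of order $n^{1/\beta-1}$, which diverges when $\beta<1$.

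\par In this example a burst reaches half of the network in one hop. When degrees are bounded, it must be relayed: a long queue diverts service from its neighbors, which grow and divert service from theirs. We will see that \textbf{the weight relayed in this way shrinks by a factor of at least $\rho$ per hop}, and that some networks lose almost nothing more. The largest weight in a network of $F$ flows is of order $F^{\alpha/\beta}$. To reach all flows, it has to travel $\log_gF$ hops and be divided $F$ ways. What arrives at each flow is
\begin{equation}
F^{\alpha/\beta}\cdot\rho^{\log_gF}\cdot F^{-1}=F^{\alpha\kappa}, \nonumber
\end{equation}
which is the weight of a queue of length $F^\kappa$. Theorems 2 and 3 show that \textbf{this calculation gives the exact worst-case exponent}.

\par For example, take ordinary Max-Weight and $g=2$. With finite-variance IID traffic, every load below one is safe. With tails of order $x^{-3/2}$, the critical load is $1/2$. With Hurst parameter $0.9$, it is $1/16$, even if no flow ever receives more than two packets in a slot.


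\bigskip\section{Scalability below the Critical Load}

\subsection{A Sample-Path Inequality}

\par A maximum weight schedule remains nearly optimal after the weights are multiplied by a function that varies slowly over the graph. The proof is a cut-and-paste argument, of the kind used in scheduling by graph partitioning \cite{SR08}.

\medskip\par\textbf{Lemma 1:} Let $S$ maximize $\sum_f q_fs_f$ over $\cS$, where $q\geq0$. Let $\theta\in(0,1)$, and let $\phi\geq0$ satisfy $\phi_{f'}\geq\theta\phi_f$ for all adjacent $f,f'$. Then,
\begin{equation}
\sum_f\phi_fq_fS_f\ \geq\ \theta\sum_f\phi_fq_f\sigma_f,\qquad\forall\sigma\in\conv\cS. \nonumber
\end{equation}

\begin{proof}
It suffices to take $\sigma\in\cS$. For $u>0$, let $U=\{f:\phi_f>u\}$ and $U'=\{f:\phi_f>\theta u\}$. The set $U'$ contains $U$ and all its neighbors, so $(\sigma\cap U)\cup(S\setminus U')$ is feasible. By the optimality of $S$, we have $\sum_{f\in\sigma\cap U}q_f\leq\sum_{f\in S\cap U'}q_f$. Now integrate over $u$.
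\end{proof}

\par Given a vector $r$ of service rates, define the \textbf{isolated queues} by
\begin{equation}
W_f(t+1)=(W_f(t)-r_f)^++A_f(t),\qquad W_f(0)=0. \nonumber
\end{equation}
They describe a system in which flow $f$ has a private link of rate $r_f$. The policy does not know $r$.

\medskip\par\textbf{Theorem 1: (Comparison with Isolated Queues)} Consider a single-hop network with interference graph $G$, under Max-Weight-$\alpha$. Let $0<\gamma<\alpha$, $0<\rho<\theta<1$, and $r\in\rho\cdot\conv\cS$. Define
\begin{equation}
\Gamma=\max_f\sum_{f'}\theta^{\,\gamma\,d(f,f')/(\alpha-\gamma)}. \nonumber
\end{equation}
Then, for every arrival sequence and every $T$,
\begin{equation}
\sum_{t<T}\sum_{f}Q_f^\gamma(t)\ \leq\ C\,\Gamma^{1-\gamma/\alpha}\sum_{t<T}\sum_f\big(1+W_f(t)\big)^\gamma, \nonumber
\end{equation}
where $C$ depends only on $\alpha$, $\gamma$, $\rho$, $\theta$, and $k^*$.

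\begin{proof}
(Sketch) The usual Lyapunov function $\sum_fQ_f^{1+\alpha}$ charges $b^{1+\alpha}$ for a burst of size $b$, and we can afford only $b^{1+\gamma}$. We therefore discount it near large bursts, and let the discount fade with distance just slowly enough for Lemma 1 to apply. The difficulty is that a discount has to be withdrawn eventually, which increases the function. We resolve this by letting a minimization problem choose the discounts, at a price. Its optimality conditions show that the total discount in use is controlled by the negative drift. The full argument is in Appendix 2.
\end{proof}


\medskip\subsection{Scaling with the Size of the Network}

\par\textbf{Theorem 2: (Upper Bounds)} Consider a $(g,\rho,\beta)$-family under Max-Weight-$\alpha$, and let $0<\gamma<\min\{\alpha,\beta\}$.
\par (a) If $\rho<\rho_c$, then $\|\hat Q\|_\gamma$ is bounded over the family. In particular, the policy is scalable.
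\par (b) If $\rho\geq\rho_c$, then for every $\eta>0$ there is a constant $C$ such that $\|\hat Q\|_\gamma\leq CF^{\kappa+\eta}$ throughout the family.

\begin{proof}
Since $\|\hat Q\|_\gamma$ is nondecreasing in $\gamma$, we may take $\gamma$ as close to $\min\{\alpha,\beta\}$ as we wish. Choose $\rho<\rho'<\theta<1$, and let $r=\lambda+\epsilon\mathbf{1}$, with $\epsilon=(\rho'-\rho)/(C_0g)$. Since $k^*\leq C_0g$, we have $r\in\rho'\cdot\conv\cS$. By Lemma 2 in Appendix 1, the time average of $E[(1+W_f(t))^\gamma]$ is bounded, uniformly over the family. Theorem 1 then gives
\begin{equation}
\|\hat Q\|_\gamma\leq C\,\Gamma^{1/\gamma-1/\alpha},\qquad \Gamma\leq\sum_{n\geq0}\zeta^n\min\{C_0g^n,F\},\qquad\zeta=\theta^{\gamma/(\alpha-\gamma)}. \tag{1}
\end{equation}
In case (a), we can choose $\gamma$ and $\theta$ so that $\theta<g^{1-\alpha/\gamma}$. Then $\zeta g<1$, and $\Gamma$ is bounded. In case (b), we have $\beta<\alpha$ and $\zeta g>1$. Splitting the sum at $n=\log_gF$ gives $\Gamma\leq C(1+\log F)F\zeta^{\log_gF}$. Up to a power of $1+\log F$, the bound in Eq.\ (1) is a constant times $F$ to the power
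\begin{equation}
\frac1\gamma-\frac1\alpha-\frac{\log(1/\theta)}{\alpha\log g}, \nonumber
\end{equation}
and this tends to $\kappa$ as $\gamma\uparrow\beta$ and $\theta\downarrow\rho$.
\end{proof}

\medskip\par\textbf{Example 1: (Wireless Grids)} In a grid with a fixed interference range, balls grow polynomially, so the growth condition holds for every $g>1$. Letting $g\downarrow1$, we see that Max-Weight-$\alpha$ is scalable for all $\alpha>0$, $\beta>0$, and $\rho<1$. The same is true for any family with uniformly subexponential growth.

\medskip\par\textbf{Example 2: (Bounded Covering Number)} Suppose that the growth condition is replaced by a bound on $k^*$, and that $\beta<\alpha$. Since $\Gamma\leq F$, the same proof gives $\|\hat Q\|_\gamma\leq CF^{1/\beta-1/\alpha+\eta}$, for all $\gamma<\beta$ and $\eta>0$.


\bigskip\section{Loss of Scalability above the Critical Load}

\subsection{The Main Result}

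\par We now show that both the threshold and the exponent in Theorem 2 are exact.

\medskip\par\textbf{Theorem 3: (Propagation to the Entire Network)} Let $0<\beta<\alpha$, $g>1$, $\rho_c<\rho<1$, and $\eta>0$. There exists a $(g,\rho,\beta)$-family, with $F\to\infty$ and mutually independent flows, in which at least $(1-\eta)F$ flows are Bernoulli and, under Max-Weight-$\alpha$,
\begin{equation}
\lim_{F\to\infty}\ \inf_{t\geq3F^{1/\beta}}P\Big(Q_f(t)\geq F^{\kappa-\eta}\ \mbox{for every Bernoulli flow }f\Big)=1. \nonumber
\end{equation}
The arrival laws do not depend on $F$. The remaining flows can be taken of type I. If $\beta<1$, they can instead be taken of type II, with at most two packets per slot.

\begin{proof}
(Sketch) Each server is fast on its primary flows and slow on its secondary flows. A long secondary queue draws the server away and overloads its primary flows, much as in Harrison's two-server example \cite{H98}. These flows are secondary for another server, which is drawn away in turn. The ratio of the two speeds is chosen so that a fraction close to $\rho$ of the weight survives each step. We connect the servers along a subdivided de Bruijn graph, so that a burst reaches all flows in about $\log_gF$ steps, wherever it starts. The full argument is in Appendix 3.
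\end{proof}

\par The long queues are caused by the policy. A scheduler that knows $\lambda$ can draw IID schedules that serve each flow $f$ with probability $\lambda_f/\rho$. In the same networks, this gives every Bernoulli flow a queue with a geometric tail that does not depend on $F$.


\medskip\subsection{Pairwise Conflicts}

\par The constraints in Theorem 3 come from shared servers. The next result shows that pairwise conflicts are enough to destroy scalability.

\medskip\par\textbf{Theorem 4: (Conflict Graphs of Bounded Degree)} Let $0<\beta<1$ and $\eta>0$. There exist $\rho<1$ and a sequence of networks, with $F\to\infty$, such that: i) the feasible schedules are the independent sets of a graph, whose degree is bounded along the sequence; ii) the flows are independent and of type I, with index $\beta$ and constant one, and the traffic intensity is at most $\rho$; iii) under ordinary Max-Weight, with steady-state probability at least $1-\eta$, at least $(1-\eta)F$ queues exceed $F^{1/\beta-1-\eta}$.

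\begin{proof}
(Sketch) We chain odd-cycle constraints along a tree. For each heavy-tailed flow, this produces a valid inequality for $\conv\cS$ that involves most of the network. A drift argument shows that the queue vector stays close to a combination of the normals of these inequalities, whose coefficients are the heavy-tailed backlogs. The full argument is in Appendix 4.
\end{proof}

\par By Example 2, the exponent $1/\beta-1$ cannot be improved. In contrast to Theorem 3, the load in this construction is close to one, and the arrival laws depend on $F$.


\medskip\subsection{Delays and the Choice of $\alpha$}

\par The bound of \cite{MMT11} for Max-Weight-$\alpha$ requires finite moments of order $1+\alpha$. Theorems 2 and 3 tell us how far a common parameter $\alpha$ can exceed what the traffic allows before scalability is lost.

\medskip\par\textbf{Corollary 1: (Choice of $\alpha$)} Let $\alpha_c=\beta\,\big(1+\log(1/\rho)/\log g\big)$. Max-Weight-$\alpha$ is scalable on every $(g,\rho,\beta)$-family if $\alpha<\alpha_c$, and fails to be scalable on some such family if $\alpha>\alpha_c$. For given $g>1$, it is scalable on all such families, for all $\rho<1$, if and only if $\alpha\leq\beta$.

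\begin{proof}
The sign of $\kappa$ is that of $\alpha-\alpha_c$, and $\rho_c=1$ if and only if $\alpha\leq\beta$.
\end{proof}

\par Let $D_f$ be the steady-state delay of a file of flow $f$, that is, of a nonempty batch of arrivals, under ``First Come, First Served.''

\medskip\par\textbf{Corollary 2: (Delays)} Consider independent flows of type I, with $p_f=P(A_f(0)>0)$ bounded away from zero. The bounds of Theorem 2 hold for $(F^{-1}\sum_fE[D_f^\gamma])^{1/\gamma}$. In the type I networks of Theorem 3, $P(D_f\geq F^{\kappa-\eta})\to1$, uniformly over the Bernoulli flows.

\begin{proof}
If a file is still present after $n$ slots, then so are all packets that arrived in those slots. By stationarity and a binomial tail bound,
\begin{equation}
p_f\,P(D_f>n)\leq P(Q_f>p_fn/2)+e^{-p_fn/8}, \nonumber
\end{equation}
so $E[D_f^\gamma]\leq C(1+E[Q_f^\gamma])$. Conversely, $D_f$ stochastically dominates $Q_f$; see Appendix 1.1 of \cite{MMT11}.
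\end{proof}


\bigskip\section{Discussion}

\par In a fixed network, bursty traffic harms Max-Weight through rare events. We have shown that in a large network it can harm nearly all flows nearly all of the time, and that whether it can do so is decided by comparing $\rho$ with $g^{1-\alpha/\beta}$. The same formula governs heavy tails and long-range dependence. In this respect, IID heavy-tailed arrivals are a faithful substitute for correlated traffic.

\par The critical load is a worst-case quantity, and a particular family of growth rate $g$ may be scalable well beyond it. We have not determined the critical load within the class of pairwise conflict graphs, nor whether scalability holds at $\rho=\rho_c$, where Theorem 2 gives only $F^{o(1)}$. It would also be interesting to extend Theorem 1 to flow-dependent parameters $\alpha_f$, to time-varying channels, and to multi-hop networks.


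\bigskip\section*{Appendix 1 - Background Material}

\subsection*{1.1 \ \ Isolated Queues}

\par For type I, the following is a version of a classical result \cite{KW56}. We include a proof because we need uniform constants.

\medskip\par\textbf{Lemma 2:} Let flow $f$ have index $\beta$, with constant $M$. Let $r_f=\lambda_f+\epsilon\leq1$, with $\epsilon>0$, and let $0<\gamma<\beta$. Then $T^{-1}\sum_{t<T}E[(1+W_f(t))^\gamma]\leq C$ for all $T$, where $C$ depends only on $\beta$, $\gamma$, $M$, and $\epsilon$.

\begin{proof}
We drop the subscript $f$. For type I, $E[A^{1+\gamma}]\leq C$. With $a=(W-r)^+$, we have
\begin{equation}
(a+A)^{1+\gamma}\leq a^{1+\gamma}+(1+\gamma)A\big((1+\epsilon/2)a^\gamma+CA^\gamma\big),\qquad a^{1+\gamma}+(1+\gamma)ra^\gamma\leq W^{1+\gamma}. \nonumber
\end{equation}
Since $r-(1+\epsilon/2)\lambda\geq\epsilon/2$, it follows that $E[W^{1+\gamma}(t+1)]\leq E[W^{1+\gamma}(t)]-(\epsilon/2)E[a^\gamma(t)]+C$. Sum over $t<T$, and use $W\leq a+1$.

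\par For type II, fix $t\geq1$, and let $N(u)$ count the arrivals in the last $\min\{\lfloor u\rfloor,t\}$ slots before $t$. Then $W(t)\leq1+\max_{1\leq n\leq t}(N(n)-rn)$. Let $u_j=(1+\epsilon/2)^j$. If $u_j$ is the first of these numbers that is at least $n$, then $N(n)\leq N(u_j)$ and $rn\geq(\lambda+\epsilon/3)u_j$. By Chebyshev's inequality, for $x\geq1$,
\begin{equation}
P(W(t)>1+x)\leq\sum_{j\geq0}\frac{Mu_j^{2-\beta}}{(x+\epsilon u_j/3)^2}\leq Cx^{-\beta}, \nonumber
\end{equation}
which bounds the moment of order $\gamma$.
\end{proof}

\subsection*{1.2 \ \ A Drift Bound}

\par\textbf{Lemma 3:} (Hajek \cite{H82}) Let $Z(t)$ be a real adapted process with $Z(0)=0$ and $|Z(t+1)-Z(t)|\leq B$. Suppose that its conditional drift is at most $-\epsilon<0$ whenever $Z(t)\geq z_0$. Then $P(Z(t)>u)\leq Ce^{-cu}$ for all $t$ and $u\geq0$, where $c,C>0$ depend only on $B$, $\epsilon$, and $z_0$.


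\bigskip\section*{Appendix 2 - Proof of Theorem 1}

\par Throughout, $C$ denotes constants that depend only on $\alpha$, $\gamma$, $\rho$, $\theta$, and $k^*$. Let $\tau=\theta^{1/(\alpha-\gamma)}$, with $\tau^\infty=0$, and let $\epsilon=(\theta-\rho)/(2k^*)$.

\medskip\underline{Step 1: The Lyapunov function}

\par For $z\in[1,\infty)^F$, define
\begin{equation}
y_f(z)=\max_j\ \tau^{d(f,j)}z_j,\qquad\phi_f(z)=y_f(z)^{\gamma-\alpha}. \nonumber
\end{equation}
Then $y_f\geq z_f$, and $\phi$ is nonincreasing in $z$. For adjacent flows $y_{f'}\leq y_f/\tau$, so that $\phi_{f'}\geq\theta\phi_f$. Since $r+2\epsilon\mathbf{1}\in\theta\cdot\conv\cS$, Lemma 1 gives, for every $z$ and $t$,
\begin{equation}
\sum_f\phi_f(z)\,Q_f^\alpha(t)\,(r_f-S_f(t))\leq-2\epsilon\sum_f\phi_f(z)\,Q_f^\alpha(t). \tag{2}
\end{equation}
For $x\geq0$ and $w\geq\mathbf{1}$, let
\begin{equation}
V(x,w)=\min_{z\geq w}\ \sum_f\Big(\phi_f(z)\,x_f^{1+\alpha}+z_f^{1+\gamma}-w_f^{1+\gamma}\Big). \tag{3}
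\end{equation}
The objective is continuous and coercive, so the minimum is attained. Also, $V\geq0$ and $V(0,w)=0$.

\medskip\underline{Step 2: Properties of a minimizer}

\par Let $z$ be a minimizer in Eq.\ (3), and let $K=2^{1/(\alpha-\gamma)}$. We first show that $x_f\leq Ky_f$ for all $f$. Suppose that $x_f>y_f$, and raise $z_f$ to $x_f$. No component of $\phi$ increases, the term $\phi_fx_f^{1+\alpha}$ becomes at most $x_f^{1+\gamma}$, and $z_f^{1+\gamma}$ increases by at most $x_f^{1+\gamma}$. By optimality, $y_f^{\gamma-\alpha}x_f^{1+\alpha}\leq2x_f^{1+\gamma}$, as claimed.

\par Next, let $I_j$ be the set of flows $f$ for which $j$ is the unique maximizer in the definition of $y_f$. These sets are disjoint. Suppose that $z_j>w_j$, and multiply $z_j$ by $1-\delta$. For small $\delta>0$, this is feasible, it multiplies $y_f$ by $1-\delta$ for $f\in I_j$, and it leaves the other $y_f$ unchanged. The derivative of the objective at $\delta=0$ is nonnegative, so
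\begin{equation}
(1+\gamma)z_j^{1+\gamma}\leq(\alpha-\gamma)\sum_{f\in I_j}\phi_fx_f^{1+\alpha}\leq\alpha Kz_j\sum_{f\in I_j}\phi_fx_f^\alpha, \nonumber
\end{equation}
where we used $x_f\leq Ky_f\leq Kz_j$ on $I_j$. Dividing by $z_j$, summing, and adding the indices with $z_j=w_j$, we obtain
\begin{equation}
\sum_jz_j^\gamma\leq\sum_jw_j^\gamma+\alpha K\sum_f\phi_fx_f^\alpha. \tag{4}
\end{equation}

\medskip\underline{Step 3: The drift}

\par Set $x_f(t)=(Q_f(t)-W_f(t))^+$ and $w_f(t)=1+W_f(t)$. Let $z(t)$ be a minimizer for $(x(t),w(t))$, with associated $y(t)$ and $\phi(t)$. We omit the argument $t$, and use primes for time $t+1$. The arrivals cancel in $Q'_f-W'_f$, so
\begin{equation}
x'_f\leq(x_f+r_f-S_f)^+. \nonumber
\end{equation}
To bound $V(x',w')$, we use the feasible vector $\bar z=\max\{z,w'\}$, for which $\phi(\bar z)\leq\phi$. Since $z_f\geq w_f$ and $w'_f\geq w_f-1$,
\begin{equation}
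\bar z_f^{1+\gamma}-(w'_f)^{1+\gamma}=\big(z_f^{1+\gamma}-(w'_f)^{1+\gamma}\big)^+\leq z_f^{1+\gamma}-w_f^{1+\gamma}+(1+\gamma)w_f^\gamma. \nonumber
\end{equation}
By the mean value theorem, $(x'_f)^{1+\alpha}\leq x_f^{1+\alpha}+(1+\alpha)(r_f-S_f)\xi_f^\alpha$, for some $\xi_f\geq0$ with $|\xi_f-x_f|\leq1$. Hence $|\xi_f-Q_f|\leq w_f$, and
\begin{equation}
|\xi_f^\alpha-Q_f^\alpha|\leq\epsilon Q_f^\alpha+Cw_f^\alpha. \nonumber
\end{equation}
(The first term suffices when $w_f/Q_f$ is below a small constant, and the second one otherwise.) Moreover, $\phi_fw_f^\alpha\leq w_f^\gamma$, because $y_f\geq w_f$. Combining these estimates with $|r_f-S_f|\leq1$ and Eq.\ (2),
\begin{equation}
V(x',w')-V(x,w)\leq-\epsilon\sum_f\phi_fQ_f^\alpha+C\sum_fw_f^\gamma. \tag{5}
\end{equation}

\medskip\underline{Step 4: Removing the discount}

\par In this step, sums run over all flows and all $t<T$, and $\mathcal{W}=\sum w^\gamma$. Since $V$ starts at zero and is nonnegative, Eq.\ (5) gives $\sum\phi Q^\alpha\leq C\mathcal{W}$. Since $x\leq Q$, Eq.\ (4) gives $\sum z^\gamma\leq C\mathcal{W}$. The inequality $y_f^\gamma\leq\sum_j\tau^{\gamma d(f,j)}z_j^\gamma$, in which the sum is over $j$ only, now yields $\sum y^\gamma\leq C\Gamma\mathcal{W}$. Finally, $Q_f^\gamma=(\phi_fQ_f^\alpha)^{\gamma/\alpha}(y_f^\gamma)^{1-\gamma/\alpha}$, so H\"older's inequality implies that
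\begin{equation}
\sum Q^\gamma\leq(C\mathcal{W})^{\gamma/\alpha}\,(C\Gamma\mathcal{W})^{1-\gamma/\alpha}=C\,\Gamma^{1-\gamma/\alpha}\,\mathcal{W}. \nonumber
\end{equation}


\bigskip\section*{Appendix 3 - Proof of Theorem 3}

\par We may assume that $\eta<\kappa$. Choose positive integers $\Delta,L\geq2$ and $\ell,m$, such that $g_0=\Delta^{1/L}<g$, $(\ell+1)/m<\rho$, and
\begin{equation}
\kappa_0=\frac1\beta-\frac1\alpha-\frac{\log(m/\ell)}{\alpha\log g_0}>\kappa-\frac\eta2. \nonumber
\end{equation}
This is possible because $g_0$ and $\ell/m$ can be arbitrarily close to $g$ and $\rho$. Fix an integer $k>\max\{m\Delta+\ell,1/\eta\}$, and a number $\delta\in(0,k^{-3/2})$ with $\log(1-3\delta)/\log g_0>-\eta/4$. The networks are indexed by an integer $R\to\infty$, and no constant below depends on $R$.

\medskip\underline{Step 1: The network}

\par The de Bruijn digraph has as vertices the words of length $R$ over $\Delta$ letters, with an arc from $a_1a_2\cdots a_R$ to $a_2\cdots a_Ra$ for each letter $a$. Every word can be reached from every word by a walk of $R$ arcs. Replace each arc by a directed path of $L$ arcs. The resulting digraph has no loops, and the out-degree $\Delta_v$ of a vertex $v$ is $\Delta$ at the words and one elsewhere.

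\par Each arc carries a \textbf{cluster} of $k$ Bernoulli flows, each of rate $(\ell+1)/k$. Each word carries one more flow, called a \textbf{source}. Thus $F=\Delta^R(1+\Delta Lk)$, and fewer than $\eta F$ flows are sources. Each vertex $v$ is a server, which in a slot does one of the following:
\par i) it serves up to $m\Delta_v$ flows of one outgoing cluster (primary service);
\par ii) it serves up to $\ell$ flows of one incoming cluster (secondary service);
\par iii) it serves its source, if it has one.

\par\noindent A schedule is feasible if it is a union of such choices, which can be taken disjoint.

\par Join two flows if some server can serve both. Two schedules with no edge between them use different servers, so this is an interference graph. To bound its growth, view a word as a window sliding along a tape. In an undirected walk of at most $n$ de Bruijn steps, the displacement of the window ranges over an interval of length at most $n$. Given this interval and the final displacement, all but at most $n$ letters of the final word are inherited from the initial one. So, at most $(2n+1)^3\Delta^n$ words are reached. It follows that balls of radius $n$ in the interference graph contain at most $C(n+1)^3g_0^n\leq C_0g^n$ flows.

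\medskip\underline{Step 2: The sources}

\par Let $Z$ be a positive integer random variable with $P(Z\geq n)=n^{-1-\beta}$, and let $\epsilon>0$ be small. A type I source receives in each slot an independent copy of $Z$ with probability $\epsilon$, and nothing otherwise. For type II, we use a renewal-reward process \cite{TL86}: time is divided by a stationary renewal process into intervals distributed as $Z$, and on each interval the source independently receives two packets per slot with probability $\epsilon$, and nothing otherwise. Slots $0$ and $n$ lie in the same interval with probability $E[(Z-n)^+]/E[Z]=\Theta(n^{-\beta})$. The covariance at lag $n$ is $4\epsilon(1-\epsilon)$ times this probability, so the variance condition holds when $\beta<1$. For both types there is a constant $c>0$ such that, for all positive integers $b$,
\begin{equation}
P(\mbox{a source receives at least $4b$ packets in $2b$ given consecutive slots})\geq cb^{-\beta}. \tag{6}
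\end{equation}

\par If every server picks a uniformly random outgoing cluster, and $m\Delta_v$ uniformly random flows in it, then each Bernoulli flow is served with probability $m/k$. All sources can be served together. So, the traffic intensity is at most $(\ell+1)/m$ plus the rate of one source, which is at most $\rho$ for small $\epsilon$.

\medskip\underline{Step 3: The queues of a cluster are nearly equal}

\par Fix a cluster. Let $X$ be the average of its queue lengths, and $q$ the vector of their deviations from $X$. In each slot, some number $n\leq m\Delta+\ell<k$ of its flows is served. They have the longest queues in the cluster, because flows of a cluster can be exchanged in any schedule. Restricting $S$ and $A$ to the cluster, for $n\geq1$ we have
\begin{equation}
\ip{q}{S}=\frac1k\sum_{f\in S,\ f'\notin S}(q_f-q_{f'})\geq\frac{\max q-\min q}{k}\geq k^{-3/2}\|q\|_2. \nonumber
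\end{equation}
When $q\neq0$, the increment of $\|q\|_2$ is at most $(\ip{q}{A-S}+k/2)/\|q\|_2$, and $\ip{q}{A}$ has conditional mean zero. The conditional drift of $X$ is $(\ell+1-n)/k$. Hence, the conditional drift of $\|q\|_2-\delta X$ is at most
\begin{equation}
(\delta-k^{-3/2})\,1_{\{n\geq1\}}-\frac{\delta(\ell+1)}{k}+\frac{k}{2\|q\|_2}. \nonumber
\end{equation}
This is at most $-\delta/k$ whenever $\|q\|_2-\delta X\geq k^2/\delta$. The increments are bounded, so Lemma 3 gives
\begin{equation}
P\big(\|q(t)\|_2>\delta X(t)+u\big)\leq Ce^{-cu},\qquad\forall t,\ \forall u\geq0. \tag{7}
\end{equation}

\medskip\underline{Step 4: A likely event}

\par Let $b=\lceil\Delta^{R/\beta}/R\rceil$ and $\nu=(\log F)^2$, and fix $t\geq3F^{1/\beta}$. For large $R$, we have $t\geq3b$. With probability tending to one, uniformly in $t$, the following all hold.
\par (E1) Throughout $[t-b,t]$, every queue of every cluster is within $\delta X+\nu$ of its cluster average $X$.
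\par (E2) In any $n$ consecutive slots of $[t-b,t]$, for any $n$, every cluster receives at least $(\ell+1/2)n-\nu$ packets.
\par (E3) Some source $h$ satisfies $Q_h\geq b$ throughout $[t-b,t]$.

\par For (E1) and (E2), use Eq.\ (7), Hoeffding's inequality, and a union bound over polynomially many events. For (E3), there are $\Delta^R$ independent sources, and $\Delta^Rb^{-\beta}\to\infty$. By Eq.\ (6), one of them receives at least $4b$ packets during $[t-3b,t-b)$, with probability tending to one. At most $3b$ of these packets leave by time $t$.

\medskip\underline{Step 5: Propagation}

\par Assume (E1)--(E3), and fix any arc. It is the last arc of a directed walk $e_1,\ldots,e_n$ that starts at the word of $h$, where $n\leq L(R+1)$, and exactly $R+1$ of the tails $v_1,\ldots,v_n$ are words. Set $x_0=b/R$, $t_0=t-b$, and
\begin{equation}
a_i=\Big(\frac{\ell}{m\Delta_{v_i}}\Big)^{1/\alpha}x_{i-1},\qquad x_i=(1-3\delta)a_i,\qquad t_i=t_{i-1}+\lceil3kx_{i-1}\rceil. \nonumber
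\end{equation}
For large $R$, we have $t_n-t_0\leq kx_0/\delta+n<b$, and
\begin{equation}
x_i\geq x_0\,(1-3\delta)^{L(R+1)}\Big(\frac{(\ell/m)^L}{\Delta}\Big)^{(R+1)/\alpha}\geq F^{\kappa_0-\eta/4-o(1)}\geq F^{\kappa-\eta},\qquad\forall i\leq n. \tag{8}
\end{equation}
In particular, $\nu/x_i\to0$, uniformly in $i$. We show by induction that all queues of $e_i$ are at least $x_i$ throughout $[t_i,t]$. By Eq.\ (8), this proves the theorem.

\par Consider a slot of $[t_{i-1},t]$ in which $v_i$ gives primary service to $e_i$. If $i=1$, the server could instead serve $h$, whose weight is at least $b^\alpha\geq\ell x_0^\alpha$. If $i>1$, it could instead serve $\ell$ unserved flows of $e_{i-1}$, whose total weight is at least $\ell x_{i-1}^\alpha$. Since the schedule has maximum weight, the longest queue of $e_i$ is at least $a_i$.

\par Let $X$ be the average queue length of $e_i$, and $u=(a_i-\nu)/(1+\delta)$. By (E1), in a slot of $[t_{i-1},t]$ with $X<u$, the cluster receives no primary service, and so loses at most $\ell$ packets. Now let $s\in[t_i,t]$. If $X<u$ throughout $[t_{i-1},s]$, then (E2) gives $kX(s)\geq3kx_{i-1}/2-\nu\geq ku$, a contradiction. So, there is a last time in $[t_{i-1},s]$ at which $X\geq u$. The cluster loses at most $k$ packets in that slot, and by (E2) its net loss from then until $s$ is at most $\nu$. Therefore $X(s)\geq u-1-\nu$. By (E1), every queue of $e_i$ at time $s$ is at least
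\begin{equation}
(1-\delta)(u-1-\nu)-\nu\geq(1-2\delta)a_i-4\nu\geq x_i, \nonumber
\end{equation}
which completes the induction.


\bigskip\section*{Appendix 4 - Proof of Theorem 4}

\par The construction uses lifted odd-cycle inequalities \cite{P73}, and Step 4 adapts the drift approach to state space collapse of Eryilmaz and Srikant \cite{ES12}. We may assume that $\eta<1/\beta-1$. Let $Z$ be as in Appendix 3, and $\bar z=E[Z]$. Choose an integer $\Delta$ with $2\log2/\log\Delta<\eta$. Then, choose an integer $K\geq6\Delta$ such that $a=2/\sqrt K$ satisfies
\begin{equation}
8a\bar z+e^{-1/(2a)}<\eta. \tag{9}
\end{equation}

\medskip\underline{Step 1: The conflict graph}

\par Take a complete $\Delta$-ary tree of depth $R$, directed toward its root. Its $N=\Delta^R$ leaves are called \textbf{entries}. Identify its root with the root of a second complete $\Delta$-ary tree, of depth $R'=R+\lceil\sqrt R\rceil$, directed away from the root. The leaves of the second tree are called \textbf{exits}. Let $c_v=K$ at the entries, and let $c_v$ be twice the out-degree of $v$ at all other vertices except the exits.

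\par Each arc $e=(v,w)$ carries a path of $2c_v+2$ flows, in which consecutive flows conflict. The \textbf{block} $B_v$ consists of the flows on the arcs leaving $v$; the block of an exit is a single flow. Each entry also has a \textbf{source} flow, and all flows other than sources are called light. The remaining conflicts are these:
\par i) flows on different arcs leaving the same vertex conflict;
\par ii) the two end flows of the path on $(v,w)$ conflict with all of $B_w$;
\par iii) the source of an entry $v$ conflicts with all of $B_v$.

\par\noindent Degrees are bounded in terms of $\Delta$ and $K$. We have $F=\Theta(\Delta^{R'})=N^{1+o(1)}$, and all but $o(F)$ flows belong to the second tree.

\medskip\underline{Step 2: Valid inequalities}

\par For a feasible schedule $s$, let $n_e$ be the number of served flows on arc $e$. Let $x_e$ and $x_v$ indicate that some flow on $e$, or in $B_v$, is served. Except at the exits, $x_v$ is the sum of $x_e$ over the arcs leaving $v$. A path of $2c+2$ flows has independence number $c+1$, and $c$ without its ends. So, for each arc $e=(v,w)$, and for each source $h$ with entry $v_h$,
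\begin{equation}
n_e\leq c_vx_e+1-x_w,\qquad s_h\leq1-x_{v_h}. \tag{10}
\end{equation}
We call a schedule \textbf{tight} if all these inequalities are equalities.

\par Fix a source $h$. Set $\pi_{v_h}=1$, and $\pi_w=\pi_v/c_v$ along every arc $(v,w)$ reachable from $v_h$. Define a vector $p^h$ with value one at $h$, value $\pi_w$ on the flows of each reachable arc $(v,w)$ and on the flow of each exit $w$, and zero elsewhere. Multiplying Eq.\ (10) by these weights and summing, the terms in $x$ cancel:
\begin{equation}
\ip{p^h}{s}\leq\sum_{v\ \mathrm{reachable}}\pi_v,\qquad\mbox{with equality for tight schedules.} \tag{11}
\end{equation}

\par Let $\tilde p^h$ be the restriction of $p^h$ to the light flows. Its largest entry is $1/K$. The block of $v_h$ has total weight at most 3, and any other reachable block $B_v$ has total weight at most $3\Delta\pi_v$. The values of $\pi$ at distance $j\geq1$ from $v_h$ sum to $2^{1-j}/K$. Thus,
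\begin{equation}
\|\tilde p^h\|_1\leq4,\qquad\|\tilde p^h\|_2\leq a. \tag{12}
\end{equation}
On the second tree, all entries of all the vectors $p^h$ are at least $p_{\min}=K^{-1}2^{-R}(2\Delta)^{-R'}$.

\medskip\underline{Step 3: The rates of the light flows}

\medskip\par\textbf{Lemma 4:} There exists $\delta\in(0,1/2]$, depending only on $\Delta$ and $K$, with the following property. For every $\mu\in(0,1/2]$ there is a vector $\lambda$ of positive rates for the light flows such that, whenever
\begin{equation}
\|u\|_\infty\leq\delta\qquad\mbox{and}\qquad\ip{\tilde p^h}{u}\leq\mu,\quad\forall h, \tag{13}
\end{equation}
some mixture of tight schedules serves the light flows at rates $\lambda+u$. For $u=0$, this mixture serves each source at rate $\mu$.

\begin{proof}
Close the path on $e=(v,w)$ into a cycle of length $2c_v+3$ by adding a dummy vertex. For each edge of this cycle, there is exactly one maximum independent set $I$ that avoids both of its ends, and $I$ contains exactly one end of every other edge. Suppose that we have weights $\omega_e(I)\geq0$ on these sets, with sum $\bar x_e$, and numbers $\bar x_v\in[0,1]$, such that
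\begin{equation}
\bar x_v=\sum_{e\ \mathrm{leaving}\ v}\bar x_e\quad(v\mbox{ not an exit}),\qquad1-\bar x_w=\sum_{I\not\ni\,\mathrm{dummy}}\omega_e(I)\quad(e=(v,w)). \tag{14}
\end{equation}
At each vertex $v$ other than an exit, choose the pair $(e,I)$ with probability $\omega_e(I)$, serve the flows of $I$, and set $x_v=1$. With probability $1-\bar x_v$, serve nothing and set $x_v=0$. For each out-neighbor $w$, set $x_w=0$ if the chosen arc enters $w$ and $I$ omits the dummy, and $x_w=1$ otherwise. By Eq.\ (14), these local laws agree on the marginal of each shared variable $x_w$. Since the underlying graph is a tree, they can be glued into one joint law, by sampling them in turn, each conditionally on the one variable that it shares with those already sampled. Serve the flow of an exit $w$ when $x_w=1$, and source $h$ when $x_{v_h}=0$. The resulting schedule is feasible and tight, and a flow $f$ on arc $e$ is served at rate $\sum_{I\ni f}\omega_e(I)$.

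\par To define $\lambda$, put $\bar x_v=1-\mu$ at the entries. Moving forward, split $\bar x_v$ equally among all pairs $(e,I)$ at $v$, so that $\bar x_w=1-\bar x_e(c_v+2)/(2c_v+3)$. By symmetry, arcs entering the same vertex give the same value. Away from the entries, $1/3\leq\bar x_w\leq1-1/(6\Delta)$. All weights are at least $1/(3\Delta(2K+3))$. Let $\lambda$ be the resulting vector of service rates.

\par On each arc, the linear map from the $2c_v+3$ weights to the $2c_v+2$ flow rates and the number $1-\bar x_w$ is invertible. Indeed, the rates sum to $c_v\bar x_e+1-\bar x_w$, which determines $\bar x_e$. The rate of the dummy is $\bar x_e-(1-\bar x_w)$. Finally, $\omega_e(I)$ equals $\bar x_e$ minus the rates at the two ends of the edge that $I$ avoids.

\par We can therefore solve Eq.\ (14) for the rates $\lambda+u$, moving backward from the exits. The change $\xi_v$ in $\bar x_v$ is the corresponding entry of $u$ at an exit, and elsewhere
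\begin{equation}
\xi_v=\frac1{c_v}\sum_{e=(v,w)}\Big(\xi_w+\sum_{f\ \mathrm{on}\ e}u_f\Big). \nonumber
\end{equation}
Hence $|\xi_v|\leq\frac12\max_w|\xi_w|+3\Delta\delta$, and by induction $|\xi_v|\leq6\Delta\delta$. The weights thus change by at most $C(\Delta,K)\delta$. For small $\delta$, they remain nonnegative, and $\bar x_v$ remains in $[0,1]$ away from the entries. At an entry, the recursion gives $\xi_{v_h}=\ip{\tilde p^h}{u}\leq\mu$, so $\bar x_{v_h}$ remains in $[0,1]$ as well.
\end{proof}

\par Take $\mu=a\delta$ and $\delta'=\mu/4$. By Eq.\ (12), the convex condition (13) holds if $\|u\|_2\leq\delta$, and also if $\|u\|_\infty\leq\delta'$. Let the light flows be Bernoulli, with rates $\lambda$. Let $b=\lfloor N^{1/\beta}\rfloor$. In each slot, each source independently receives a file distributed as $bZ$ with probability $\delta/(Nb)$, and nothing otherwise. Then, $P(A_h(0)>x)\leq\delta b^\beta x^{-1-\beta}/N\leq x^{-1-\beta}$, and the total rate of the sources is $\delta\bar z$. The light flows can be served at rates $\lambda+\delta'\mathbf{1}\geq(1+\delta')\lambda$, and the sources can be served together. So, the traffic intensity is at most $1/(1+\delta')+\delta\bar z/N$, which is bounded away from one for large $R$.

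\medskip\underline{Step 4: The light queues follow the sources}

\par Let $Y=Q-\sum_hQ_hp^h$, a vector that vanishes at the sources. If $\sigma$ is a mixture of tight schedules, then $\ip{Q}{S-\sigma}\geq0$ by the definition of Max-Weight, and $\ip{p^h}{S-\sigma}\leq0$ by Eq.\ (11). Hence $\ip{Y}{S-\sigma}\geq0$. When $Y\neq0$, apply Lemma 4 with $u=(\delta Y/\|Y\|_2+\delta'\operatorname{sign}Y)/2$. We obtain, in all cases,
\begin{equation}
\ip{Y}{\lambda-S}\leq-\tfrac12\big(\delta\|Y\|_2+\delta'\|Y\|_1\big). \nonumber
\end{equation}
Let $J=F/(a\delta)$ and $\Psi(Y)=(\|Y\|_2^2+J^2)^{1/2}$. This function is 1-Lipschitz, and satisfies $\Psi(Y+y)\leq\Psi(Y)+(\ip{Y}{y}+\|y\|_2^2/2)/\Psi(Y)$. The increment of $Y$ is the restriction of $A-S$ to the light flows, whose squared norm is at most $F$, minus $\sum_h(A_h-S_h)\tilde p^h$. So, the expected increment of $\Psi$ is at most
\begin{equation}
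-E\Big[\frac{\delta\|Y\|_2+\delta'\|Y\|_1}{2\Psi(Y)}\Big]+\frac F{2J}+a\sum_hE[A_h+S_h]. \nonumber
\end{equation}
Average over $t<T$, and let $T\to\infty$. The function $\Psi$ starts at its minimum, and cumulative departures never exceed cumulative arrivals. Hence, in steady state,
\begin{equation}
E\Big[\frac{\delta\|Y\|_2+\delta'\|Y\|_1}{\Psi(Y)}\Big]\leq a\delta+4a\delta\bar z\leq5a\delta\bar z. \nonumber
\end{equation}
The first term gives $P(\|Y\|_2>J)\leq8a\bar z$, and the second gives $E[\|Y\|_1\,1_{\{\|Y\|_2\leq J\}}]=O(F)$. Consequently,
\begin{equation}
P(\|Y\|_1>F\log F)\leq8a\bar z+o(1). \tag{15}
\end{equation}

\medskip\underline{Step 5: The sources are usually backlogged}

\par Consider the stationary network over the last $n=\lfloor b/(2\mu)\rfloor$ slots. No source receives a file in this period with probability at most $e^{-\delta n/b}=e^{-1/(2a)}+o(1)$. Otherwise, let $h$ be the lowest numbered source that does; this choice is independent of the light arrivals. By Eq.\ (11) and Lemma 4, $\ip{p^h}{S}\leq\mu+\ip{\tilde p^h}{\lambda}$ in every slot. At the end of the period, therefore,
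\begin{equation}
\ip{p^h}{Q}\geq b-\mu n+\sum_t\ip{\tilde p^h}{A(t)-\lambda}. \nonumber
\end{equation}
The sum has mean zero and variance at most $a^2n=O(b)$, so $\ip{p^h}{Q}\geq b/3$, except with probability $o(1)$.

\par By Eqs.\ (9) and (15), for large $R$, the bounds $\ip{p^h}{Q}\geq b/3$ and $\|Y\|_1\leq F\log F$ hold together with probability at least $1-\eta$. Eq.\ (12) gives $\ip{p^h}{Q}\leq2\sum_{h'}Q_{h'}+\|Y\|_1$, and $F\log F=o(b)$ because $\beta<1$. So, on this event, $\sum_{h'}Q_{h'}\geq b/8$, and every flow $f$ of the second tree satisfies
\begin{equation}
Q_f\geq\frac{b\,p_{\min}}8-|Y_f|,\qquad\mbox{where}\qquad b\,p_{\min}=F^{1/\beta-1-2\log2/\log\Delta+o(1)}. \nonumber
\end{equation}
At most $16F\log F/(b\,p_{\min})=o(F)$ flows have $|Y_f|>b\,p_{\min}/16$. All other flows of the second tree have $Q_f\geq b\,p_{\min}/16>F^{1/\beta-1-\eta}$, for large $R$. This completes the proof.


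\medskip\begin{thebibliography}{99}

\bibitem{BDW21}
M. Bramson, B. D'Auria, N. Walton (2021). Stability and instability of the MaxWeight policy. arXiv:1909.10825.

\bibitem{ES12}
A. Eryilmaz, R. Srikant (2012). Asymptotically tight steady-state queue length bounds implied by drift conditions. Queueing Systems, 72, 311-359.

\bibitem{FKM14}
S. Foss, T. Konstantopoulos, T. Mountford (2014). Power law condition for stability of Poisson hail. arXiv:1410.0911.

\bibitem{H82}
B. Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 14, 502-525.

\bibitem{H98}
J. M. Harrison (1998). Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. The Annals of Applied Probability, 8, 822-848.

\bibitem{JMMT12}
K. Jagannathan, M. Markakis, E. Modiano, J. Tsitsiklis (2010). Queue length asymptotics for generalized Max-Weight scheduling in the presence of heavy-tailed traffic. arXiv:1007.4286.

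\bibitem{KW56}
J. Kiefer, J. Wolfowitz (1956). On the characteristics of the general queueing process, with applications to random walk. The Annals of Mathematical Statistics, 27, 147-161.

\bibitem{LJM09}
L. B. Le, K. Jagannathan, E. Modiano (2009). Delay analysis of maximum weight scheduling in wireless ad hoc networks. In: Proc. CISS 2009.

\bibitem{LTWW94}
W. Leland, M. Taqqu, W. Willinger, D. Wilson (1994). On the self-similar nature of Ethernet traffic. IEEE/ACM Transactions on Networking, 2, 1-15.

\bibitem{MMT11}
M. Markakis, E. Modiano, J. Tsitsiklis (2011). Max-Weight scheduling in queueing networks with heavy-tailed traffic. arXiv:1108.0370.

\bibitem{MMT12}
M. Markakis, E. Modiano, J. Tsitsiklis (2012). Delay stability regions of the Max-Weight policy under heavy-tailed traffic. arXiv:1207.5746.

\bibitem{N08}
M. Neely (2008). Delay analysis for Max Weight opportunistic scheduling in wireless systems. arXiv:0806.2345.

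\bibitem{P73}
M. Padberg (1973). On the facial structure of set packing polyhedra. Mathematical Programming, 5, 199-215.

\bibitem{SR08}
S. Sarkar, S. Ray (2008). Arbitrary throughput versus complexity tradeoffs in wireless networks using graph partitioning. IEEE Transactions on Automatic Control, 53.

\bibitem{ST21}
A. Sharifnassab, J. Tsitsiklis (2021). Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420.

\bibitem{SS18}
S. Shneer, A. Stolyar (2018). Stability and moment bounds under utility-maximising service allocations: finite and infinite networks. arXiv:1812.01435.

\bibitem{S04}
A. Stolyar (2004). MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. The Annals of Applied Probability, 14, 1-53.

\bibitem{TL86}
M. Taqqu, J. Levy (1986). Using renewal processes to generate long-range dependence and high variability. In: Dependence in Probability and Statistics, Birkh\"auser.

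\bibitem{TE92}
L. Tassiulas, A. Ephremides (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. IEEE Transactions on Automatic Control, 37, 1936-1948.

\end{thebibliography}
\end{document}
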